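# LIMITS OF EXACT PENALIZATION FOR BILEVEL OPTIMAL CONTROL PROBLEMS WITH POLYNOMIAL QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bilevel optimal control with a quasi-variational inequality at the lower level, a uniform parametric error bound is known to make the gap function an exact penalty. We determine how far this criterion can be improved when the follower has polynomial data and a continuous gap function, and the leader may have states that the follower does not observe. The error bound is necessary if exactness is to hold for all leaders at all nearby solutions. If the bound fails in every Hölder order, then no prescribed continuous nondecreasing function of the gap that vanishes at zero has this property, even for polynomial leaders. We give a polynomial problem with an irrational parameter that is partially calm exactly when the parameter is badly approximable. For polynomial problems with rational coefficients and bounded dimension and degree, partial calmness is undecidable, and no computable penalty function of this kind is exact for all of them.

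**Mathematics Subject Classification.** 90C31, 90C33, 49K15, 11J82, 03D35.

**Keywords.** Bilevel optimal control, quasi-variational inequalities, partial calmness, exact penalization, Diophantine approximation.

## 1. INTRODUCTION

Optimality conditions for bilevel problems are often obtained by moving the value function constraint into the leader's objective. Partial calmness is the assumption that a local solution survives this step. When it fails, the usual remedy is to penalize a fractional power of the constraint. We study the limits of both devices for a leader who controls a differential equation.

Ye, Zhu and Zhu [15] derived exact penalties from uniform parametric error bounds for programs constrained by variational inequalities. El Idrissi, Lafhim, Kalmoun and Ouakrim [7] carried this approach to the following problem, written here on the interval $[0,1]$:

$$
\left\{\begin{array}{ll}
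\min\limits_{x,u,y}\ f(x_e,y)&\\
\dot x=\phi(t,x,u),\quad u(t)\in\mathcal U&\text{a.e. }t\in[0,1],\\
x(0)=x_b,\quad g(t,x(t))\le0&\forall t\in[0,1],\\
y\in S(\zeta_e).&
\end{array}\right.\tag{GBOCP}
$$

The subscript $e$ denotes the value at $t=1$, and $\zeta\in\mathbb R^\ell$ lists the components of $x\in\mathbb R^n$ that the follower observes. The set $S(\zeta)$ consists of the $y\in K(\zeta,y)$ such that

$$\langle F(\zeta,y),y-z\rangle\le0\quad\text{for all }z\in K(\zeta,y):=\{z\in\mathbb R^d:G(\zeta,y,z)\le0\}.$$

No convexity is assumed. The maximum principle [7, Thm. 5.2] requires partial calmness, and [7, Thm. 4.4] obtains it from a uniform parametric error bound, a condition on the follower alone.

For polynomial problems without dynamics and with a continuous gap function, that condition can be dispensed with. The Łojasiewicz inequality makes some power of the gap exact; see Luo, Pang and Ralph [10]. Li, Mordukhovich, Nghia and Pham [8] and Basu and Mohammad-Nezhad [2] give exponents that depend only on degrees and dimensions. For rational data, partial calmness at a rational point is also decidable, by Tarski's theorem.

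Łojasiewicz and Sussmann [9] showed that reachable sets need not be subanalytic, so these arguments do not extend to control problems. This leaves room for weaker conditions on the follower, or for penalties that decay more slowly than powers. We prove the following results, which to our knowledge are new. Leaders may have any number of unobserved states, and in (2) and (3) the follower is polynomial with a continuous gap function.

1. There is a polynomial problem with an irrational parameter $\theta$ whose exact orders have supremum $6/(\mu(\theta)+4)$, where $\mu$ is the irrationality exponent. It is partially calm if and only if $\theta$ is badly approximable (Theorem 4.1).
2. An order $\gamma\in(0,1]$ is exact for all leaders with $C^1$ cost, at all solutions ending near a given point, if and only if the uniform parametric error bound of order $\gamma$ holds there (Theorem 4.4). For $\gamma=1$ this is the converse of [7, Thm. 4.4].
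3. If the bound fails in every order, then no gauge (Definition 2.1) is exact in this sense, even for polynomial leaders (Theorem 4.5).
4. For rational polynomial problems of bounded dimension and degree, partial calmness is $\Sigma^0_2$-hard, the penalty parameter has no computable bound, and every computable gauge fails for some problem (Theorems 5.2 and 5.4).

Two classical ideas enter the constructions. Basu, Bose and Vijayaraghavan [1] used two incommensurable frequencies to produce solutions of algebraic differential equations that exceed any prescribed growth. Richardson [12] encoded Diophantine equations by sines and dense curves; see also Denef and Lipshitz [5]. We realize both mechanisms with bounded controls on a fixed horizon, arbitrarily close to an optimal process.

Section 2 collects tools and definitions, and Section 3 builds the control systems. Section 4 proves (1)–(3). Section 5 proves (4) and ends with an example. Section 6 concludes.

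## 2. PRELIMINARIES

### 2.1. Basic tools

We write $|\cdot|$ for the Euclidean norm and $d_A$ for the distance to a set $A$, with $d_\emptyset=\infty$. For a real number $s$, $\|s\|$ is the distance to $\mathbb Z$, so that

$$2\|s\|\le|\sin\pi s|\le\pi\|s\|.\tag{1}$$

*Semialgebraic geometry* [3]. Sets defined by first-order formulas over $\mathbb R$ are semialgebraic, and semialgebraic set-valued maps have semialgebraic selections. A bounded semialgebraic function $h$ on $(0,\varepsilon_0)$ has a convergent Puiseux expansion at $0$. Hence, for arbitrarily large suitable integers $q$, the function $s\mapsto h(s^q)$ extends to a *Nash* (analytic and algebraic) function near $0$.

*Diophantine approximation* [4]. The irrationality exponent of an irrational $\theta$ is

$$\mu(\theta)=1+\inf\Big\{\nu:\ \inf_{k\ge1}k^\nu\|k\theta\|>0\Big\}\in[2,\infty],$$

where $k$ runs over integers. Every value in $[2,\infty]$ occurs in every interval. The number $\theta$ is *badly approximable* if $\inf_k k\|k\theta\|>0$, or equivalently if its continued fraction has bounded partial quotients.

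*Computability.* By the Davis–Putnam–Robinson–Matiyasevich theorem [11], every recursively enumerable (r.e.) subset of $\mathbb Z^j$ is a projection of the set of integer zeros of an integer polynomial. Applying this to a universal r.e. set shows that, for fixed $j$, the polynomial can be computed from an index of the set, with degree and number of variables bounded by absolute constants. If $(W_i)$ is the standard enumeration of the r.e. subsets of $\mathbb N$, then $\{i:W_i\text{ is finite}\}$ is $\Sigma_2^0$-complete [13].

### 2.2. Exact penalties and error bounds

For $w=(\zeta,y)$ put

$$V(w)=\inf_{z\in K(w)}\langle F(w),z\rangle,\qquad \Gamma(w)=\langle F(w),y\rangle-V(w),\qquad\Omega=\{w:y\in K(w)\},$$

and let $\Lambda(w)$ be the set of minimizers defining $V(w)$. The set $\Omega$ is closed, the *gap* $\Gamma$ is nonnegative on $\Omega$, and $\operatorname{gph}S=\{w\in\Omega:\Gamma(w)=0\}$.

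A *leader* is a choice of $n\ge\ell$ and of $\phi,\mathcal U,x_b,g,f$, with $f$ of class $C^1$. A pair $(x,u)$ is *admissible* if it satisfies the leader's constraints. As in [7], local solutions are taken with respect to the norm $\|x\|_{W^{1,1}}+|y|$. The *endpoint* of $(x,u,y)$ is $(\zeta_e,y)$.

**Definition 2.1.** A *gauge* is a continuous nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. It is *exact* at a local solution $(\bar x,\bar u,\bar y)$ if there is $\beta>0$ such that

$$f(x_e,y)+\beta\,\psi(\Gamma(\zeta_e,y))\ge f(\bar x_e,\bar y)\tag{2}$$

whenever $(x,u)$ is admissible, $(\zeta_e,y)\in\Omega$, and $(x,y)$ is close enough to $(\bar x,\bar y)$. The *order* $\gamma\in(0,1]$ is exact if $\psi(s)=s^\gamma$ is exact.

Exactness of order $1$ is *partial calmness*, in the penalized form of [7, Thm. 4.2].

**Definition 2.2.** The follower has a *uniform parametric error bound of order* $\gamma\in(0,1]$ at $\bar w\in\operatorname{gph}S$ if there is $C>0$ such that

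$$d_{S(\zeta)}(y)\le C\,\Gamma(\zeta,y)^\gamma\quad\text{for all }(\zeta,y)\in\Omega\text{ near }\bar w.$$

For $\gamma=1$ this is [7, Def. 4.3].

We call a control system *simple* if

- $\mathcal U=[-1,1]^m$, and $\phi$ is polynomial and affine in $u$;
- all trajectories exist on $[0,1]$ and are uniformly bounded;
- $g$ has the form $x_i-c$ and is never active.

A *polynomial leader* has a simple system and a polynomial cost. It is *rational* if all its coefficients and $x_b$ are rational. Simple systems satisfy the hypotheses $(\mathcal A_1)$, $(\mathcal A_2)$ and $(\mathcal A_4)$ of [7]. By Gronwall's inequality, their trajectories converge in $W^{1,1}$ when the controls converge in $L^1$.

Our explicit problems use the following follower, which observes one scalar state $\sigma$:

$$d=1,\qquad F\equiv1,\qquad G(\sigma,y,z)=y-\sigma-z.\tag{Q}$$

Here

$$\Lambda(\sigma,y)=\{y-\sigma\},\qquad\Gamma=\sigma,\qquad\Omega=\{\sigma\ge0\},\qquad\operatorname{gph}S=\{\sigma=0\}.$$

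The Mangasarian–Fromovitz condition $(\mathcal A_3)$ holds and $\Lambda$ is continuous. Thus a polynomial leader with follower (Q) satisfies every hypothesis of [7, Thm. 5.2], except possibly partial calmness.

## 3. CONSTRUCTION OF THE LEADERS

The first lemma lets an integrand depend on the final state.

**Lemma 3.1.** *Let $L(t,X,\lambda)$ be a polynomial. Any linear system $\dot X=AX+Bu$, $X(0)=X_0$, $u\in[-1,1]^m$, can be enlarged, with the same controls, to a simple system having a scalar state $\sigma$ such that*

$$\sigma(0)=0,\qquad\sigma_e=\int_0^1L(t,X(t),X_e)\,dt.$$

*If $A,B,X_0$ are rational and $L$ has coefficients in $\mathbb Q[\pi]$ or in $\mathbb Q[\sqrt[3]2]$, the enlarged system can be taken rational.*

*Proof.* Write $L=\sum_k a_k(\lambda)b_k(t,X)$, where the $b_k$ are monomials. Add the states $\dot N_k=b_k(t,X)$, $N_k(0)=0$. If $b_k$ depends only on $t$, use the resulting polynomial in $t$ instead of a new state. Put

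$$\sigma(t)=\sum_k a_k(X(t))N_k(t).$$

Differentiation gives an equation for $\sigma$ that is polynomial and affine in $u$. All states are uniformly bounded, so $g=X_1-c$ is inactive for a large integer $c$.

The constants $\pi$ and $\sqrt[3]2$ occur only in the $a_k$, where we may replace them by a state $C(t)$ with the right final value. The system $\dot C=4D$, $\dot D=-2tD^2$ started at $(0,1)$ has $C_e=\pi$. The system $\dot C=D^2/3$, $\dot D=-D^4/3$ started at $(1,1)$ has $C_e=\sqrt[3]2$. □

The construction is effective. Its dimension and degree are bounded in terms of $\dim X$ and $\deg L$, where $\pi$ or $\sqrt[3]2$ is counted as a variable.

**Lemma 3.2.** *Let $c$ be an $\mathbb R^\ell$-valued Nash curve near $0$. For every small $\varepsilon>0$, the system of Lemma 3.1 can be enlarged to a simple system with states $\zeta$ satisfying $\zeta(t)=c(\varepsilon\sigma(t))$.*

*Proof.* We first show that each component $c_i$ is a component of a solution of a polynomial differential system. Choose a nonzero polynomial $P(s,Y)$, of least degree in $Y$, with $P(s,c_i(s))\equiv0$. Then $P_Y(s,c_i(s))$ has a finite order $\nu$ at $0$. Write $c_i=T+s^{\nu+1}h$, with $T$ a polynomial and $h$ analytic. Taylor expansion at $c_i(s)$ gives

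$$P(s,T+s^{\nu+1}H)=P_Y(s,c_i(s))\,s^{\nu+1}(H-h(s))+O(s^{2\nu+2}).$$

Hence $Q(s,H)=s^{-2\nu-1}P(s,T+s^{\nu+1}H)$ is a polynomial with $Q(s,h(s))\equiv0$ and $Q_H(0,h(0))\ne0$. With $v=1/Q_H(s,h)$ we obtain

$$h'=-vQ_s,\qquad v'=-v^2(Q_{Hs}-vQ_{HH}Q_s),$$

and $c_i'$ is a polynomial in $(s,h,v)$.

Collect $s$ and these functions, for all $i$, in a vector $Z(s)$. It solves a polynomial system $Z'=R(Z)$ near $0$. Add the states $\dot Y=\varepsilon R(Y)\dot\sigma$, $Y(0)=Z(0)$. Since $\sigma$ is uniformly bounded, $Y(t)=Z(\varepsilon\sigma(t))$ for every control once $\varepsilon$ is small. □

Next we show that small controls can test arbitrarily high frequencies. For real $p,\omega$ and $z\in C^2[0,1]$, put

$$I(z;p,\omega)=\int_0^1\big(p^2\ddot z+\omega^2(z-p^3t)\big)^2dt+p^2\omega^2\big(z(1)-p^3\big)^2.$$

**Lemma 3.3.** *If $p\ne0$ and $z(0)=\dot z(0)=\ddot z(0)=0$, then*

$$I(z;p,\omega)\ge\tfrac12p^{10}\sin^2(\omega/p).$$

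*If, in addition, $z^{(3)}(t)=p\omega^2\cos(\omega t/p)$, then $I(z;p,\omega)=p^{10}\sin^2(\omega/p)$.*

*Proof.* Put $v=z-p^3t$ and $r=p^2\ddot v+\omega^2v$. Since $v(0)=0$ and $\dot v(0)=-p^3$, two integrations by parts give

$$\int_0^1r(t)\sin\frac{\omega(1-t)}p\,dt=p\omega\,v(1)+p^5\sin\frac\omega p.\tag{3}$$

Thus $|p^5\sin(\omega/p)|\le\|r\|_{L^2}+|p\omega v(1)|$, which yields the inequality.

For the indicated third derivative, $z=p^3t-(p^4/\omega)\sin(\omega t/p)$ if $\omega\neq0$, and $z=0$ if $\omega=0$. In both cases $r=0$, and (3) gives the equality. □

## 4. EXACT PENALIZATION

For $\theta\in\mathbb R$, apply Lemma 3.1, with zero initial data, to

$$\dot p=u_0,\qquad z_1^{(3)}=u_1,\qquad z_2^{(3)}=u_2,\qquad\sigma_e=I(z_1;p_e,1)+I(z_2;p_e,\theta),\tag{4}$$

and take $f=-p_e^{12}$. Call this leader $\mathcal L_\theta$. Each $I$ requires the integrals of $\ddot z^2$, $z\ddot z$, $z^2$, $t\ddot z$ and $tz$. So $\mathcal L_\theta$ has 18 states and three controls, and its coefficients are polynomials in $\theta$.

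Let $h_\theta(\tau)=\sin^2\tau+\sin^2\theta\tau$. By Lemma 3.3, every admissible pair with $p_e\ne0$ satisfies

$$\sigma_e\ge\tfrac12p_e^{10}h_\theta(1/p_e).\tag{5}$$

For small $\rho>0$, the control

$$u^\rho(t)=\big(\rho,\ \rho\cos(t/\rho),\ \rho\theta^2\cos(\theta t/\rho)\big)\quad\text{gives}\quad p_e=\rho,\quad\sigma_e=\rho^{10}h_\theta(1/\rho),\tag{6}$$

and $u^\rho\to0$ uniformly as $\rho\to0$. If $\theta$ is irrational, then $h_\theta(\tau)>0$ for $\tau\ne0$. In that case (5) gives

$$\sigma_e=0\ \Longrightarrow\ p_e=0.\tag{7}$$

**Theorem 4.1.** *Let $\theta$ be irrational. For the leader $\mathcal L_\theta$ and the follower (Q), the choice $\bar u=0$, $\bar y=0$ is a global solution. An order $\gamma\in(0,1]$ is exact there if and only if*

$$\inf_{k\ge1}k^{6/\gamma-5}\,\|k\theta\|>0.\tag{8}$$

*In particular, the problem is partially calm if and only if $\theta$ is badly approximable. The supremum of the exact orders is $6/(\mu(\theta)+4)$, and no order is exact if $\mu(\theta)=\infty$.*

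*Proof.* The zero control is feasible, and by (7) the cost vanishes on the feasible set.

Put $\nu=6/\gamma-5$. Inequality (2) reads $p_e^{12}\le\beta\sigma_e^\gamma$. By (5) and (6), it holds locally for some $\beta$ if and only if

$$h_\theta(\tau)\ge c\,\tau^{-2\nu}\quad\text{for some }c>0\text{ and all large }\tau.\tag{9}$$

Since $h_\theta(\pi k)\le\pi^2\|k\theta\|^2$ and no $\|k\theta\|$ is zero, (9) implies (8). Conversely, let $k$ be an integer nearest to $\tau/\pi$. By (1),

$$\|k\theta\|\le\|\theta\tau/\pi\|+|\theta|\,\|\tau/\pi\|\le\tfrac12(1+|\theta|)\,h_\theta(\tau)^{1/2},$$

so (8) implies (9). The remaining statements follow from the definitions in Section 2.1. □

**Remark 4.2.** As $\theta$ ranges over the irrationals of any interval, the critical order takes every value in $[0,1]$. So no bound in terms of degrees and dimensions exists.

The example also separates the two perturbation maps of [7, Sect. 4]. The map $\Pi$ omits the leader's constraints. Here $\Pi(\nu)=\{(x,u,y):0\le\sigma_e\le\nu\}$, and it is calm, as one sees by subtracting the constant $\sigma_e$ from $\sigma$. Hence the map $\Phi$ of [7, Thm. 4.7], which includes those constraints, cannot be replaced by $\Pi$ in a criterion for partial calmness.

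We now consider an arbitrary follower and a point $\bar w\in\operatorname{gph}S$, under the following hypothesis.

**(H)** The maps $F$ and $G$ are polynomial, and $\Gamma$ is finite and continuous on a neighborhood of $\bar w$ in $\Omega$.

The continuity follows from the assumptions of [7], because $(\mathcal A_3)$ and inner semicontinuity of $\Lambda$ make $V$ locally Lipschitz.

**Lemma 4.3.** *Assume (H). For every small closed ball $B$ centered at $\bar w$, there is $\alpha\in[0,\infty]$ with the following properties.*

1. *The uniform parametric error bound holds at $\bar w$ for every order $\gamma\le\alpha$.*
2. *If $\alpha<\infty$, there are $c_0>0$, an arbitrarily large integer $q$, and a Nash curve $w(s)=(c(s),\hat y(s))$ with $w(0)\in B\cap\operatorname{gph}S$, such that for small $s>0$*

$$w(s)\in\Omega,\qquad\Gamma(w(s))\le s^q,\qquad d_{S(c(s))}(\hat y(s))\ge c_0s^{\alpha q}.\tag{10}$$

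*Proof.* The function

$$m(\delta)=\sup\big\{\min(1,d_{S(\zeta)}(y)):\ (\zeta,y)\in B\cap\Omega,\ \Gamma(\zeta,y)\le\delta\big\}$$

is semialgebraic and bounded. If it vanishes for small $\delta>0$, put $\alpha=\infty$. Otherwise $m(\delta)\sim C\delta^\alpha$ as $\delta\downarrow0$, with $C>0$ and $\alpha\ge0$.

Let $0<\gamma\le\alpha$. For $w\in\Omega$ near $\bar w$, the gap $\Gamma(w)$ is small. If it is positive, then

$$\min(1,d_{S(\zeta)}(y))\le m(\Gamma(w))\le C'\Gamma(w)^\gamma<1.$$

If it is zero, then $y\in S(\zeta)$. This proves the first property.

If $\alpha<\infty$, select semialgebraically in $\delta$ a point at which the quantity in the supremum is at least $m(\delta)/2$. The substitution $\delta=s^q$ gives a Nash curve satisfying (10). Its limit lies in $B\cap\Omega$ and has zero gap by continuity. □

**Theorem 4.4.** *Assume (H), and let $\gamma\in(0,1]$. The following are equivalent.*

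*(i) The uniform parametric error bound of order $\gamma$ holds at $\bar w$.*

*(ii) There is a neighborhood $O$ of $\bar w$ such that, for every leader, the order $\gamma$ is exact at every local solution with endpoint in $O$.*

*The equivalence persists if (ii) is restricted to simple systems with $C^1$ costs.*

*Proof.* The implication (i) ⇒ (ii) is the argument of [7, 15]. Let $O$ be an open neighborhood on which the bound holds and $\Gamma|_\Omega$ is continuous. Consider a triple $(x,u,y)$ as in Definition 2.1, near a local solution $(\bar x,\bar u,\bar y)$ with endpoint in $O$. Choose $y'\in S(\zeta_e)$ with $|y-y'|\le2C\Gamma(\zeta_e,y)^\gamma$. This distance is small, so $f(x_e,y')\ge f(\bar x_e,\bar y)$. The local Lipschitz continuity of $f$ gives (2).

Suppose that (i) fails, and let $O$ be given. Apply Lemma 4.3 with $B\subset O$. Then $\alpha<\gamma$. Choose $\eta>0$ with $\alpha(1+\eta)<\gamma$, take $q>1/\gamma$, and fix $b$ such that

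$$\max\{1,\alpha q(1+\eta)\}<b<\gamma q.$$

Apply Lemmas 3.1 and 3.2 with $\dot p=u$, $p(0)=0$ and $\sigma_e=p_e^2$. Then $\zeta_e=c(s)$, where $s=\varepsilon\sigma_e\ge0$. Extend $\hat y$ from a neighborhood of $0$ to a $C^1$ function on $\mathbb R$, and take the $C^1$ cost

$$f=|y-\hat y(s)|^{1+\eta}-|s|^b.$$

At a feasible triple with small $s>0$, (10) gives $f\ge c_0^{1+\eta}s^{\alpha q(1+\eta)}-s^b\ge0$. If $s=0$, then $f\ge0$ as well. Hence $\bar u=0$, $\bar y=\hat y(0)$ is a local solution, with cost $0$ and endpoint in $O$.

For a small nonzero constant control and $y=\hat y(s)$, the penalized cost is at most $-s^b+\beta s^{\gamma q}$. For each $\beta$, this is negative when $s$ is small. Thus (ii) fails. □

When no order is available, no slower decay of the penalty can make up for it.

**Theorem 4.5.** *Assume (H), and suppose that the uniform parametric error bound fails at $\bar w$ in every order. Then, for every neighborhood $O$ of $\bar w$, there are a point $w^*=(\zeta^*,y^*)\in O$ and a family of polynomial leaders with three controls, whose coefficients are polynomials in $\theta\in(0,1)$, such that:*

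1. *for every irrational $\theta$, the choice $\bar u=0$, $\bar y=y^*$ is a local solution with endpoint $w^*$;*
2. *for every gauge $\psi$, there is a dense $G_\delta$ set of irrationals $\theta\in(0,1)$ for which $\psi$ is not exact at this solution.*

*Proof.* Apply Lemma 4.3 with $B\subset O$. Necessarily $\alpha=0$. Put $w^*=w(0)$. There is $s_0\in(0,1)$ such that, for $0<s\le s_0$, (10) holds and $S(c(s))$ has no point within $c_0/2$ of $y^*$.

Enlarge $\mathcal L_\theta$ by Lemma 3.2. Choose $\varepsilon\le1$ so that $|\varepsilon\sigma|\le s_0$ for all controls and all $\theta\in(0,1)$. A feasible triple with $|y-y^*|<c_0/2$ must have $\sigma_e=0$. For irrational $\theta$, its cost is then $0$ by (7). This proves the first assertion.

For a gauge $\psi$, let

$$D_\psi=\{\theta\in(0,1)\setminus\mathbb Q:\ \psi(\|k\theta\|)<k^{-13}\text{ for infinitely many }k\}.\tag{11}$$

For each $j$, the set of $\theta\in(0,1)$ satisfying the inequality for some $k\ge j$ is open and contains all rationals of $(0,1)$. By Baire's theorem, $D_\psi$ is a dense $G_\delta$.

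Let $\theta\in D_\psi$, and let $k$ be a large integer as in (11). Use the control (6) with $\rho=1/(\pi k)$, and take $y=\hat y(\varepsilon\sigma_e)$. The endpoint lies in $\Omega$, and

$$\Gamma\le(\varepsilon\sigma_e)^q\le\sigma_e=(\pi k)^{-10}\sin^2(\pi k\theta)\le\|k\theta\|.$$

Therefore

$$f+\beta\psi(\Gamma)\le-(\pi k)^{-12}+\beta k^{-13}.\tag{12}$$

For each $\beta$, this is negative for large $k$, while the processes converge to the local solution. □

**Example 4.6.** A jump between two wells of a non-convex follower is enough for Theorem 4.5. Let

$$\ell=1,\qquad d=2,\qquad F=(0,1),\qquad G=(z_1^2-1)^2+\zeta z_1-z_2.$$

Then $V$ is continuous and $S(\zeta)$ is never empty. For $\zeta>0$, every point of $S(\zeta)$ has a negative first coordinate. The point $y=(1,\zeta)$ lies in $K(\zeta,y)$, at distance at least $1$ from $S(\zeta)$, and its gap tends to $0$ as $\zeta\downarrow0$. So the bound fails in every order at $\bar w=(0,(1,0))$.

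## 5. PROBLEMS WITH RATIONAL COEFFICIENTS

Theorems 4.1 and 4.5 store information in a real coefficient. We now show that the dynamics can generate this information from rational data. Throughout this section the follower is (Q).

For $P\in\mathbb Z[\xi_1,\dots,\xi_N]$ of degree at most $D$, put

$$E(\xi)=P(\xi)^2+(1+|\xi|^2)^D\sum_{j=1}^N\sin^2\pi\xi_j.$$

This function vanishes at the integer zeros of $P$. The following converse is a form of Richardson's device [12].

**Lemma 5.1.** *There is $c>0$ such that, whenever $E(\xi)<c$, some integer zero $a$ of $P$ satisfies $|\xi_j-a_j|\le\frac12$ for all $j$.*

*Proof.* Let $a$ be an integer point nearest to $\xi$. For a constant $C$ depending only on $P$,

$$|P(a)-P(\xi)|\le C(1+|\xi|^2)^{D/2}|a-\xi|.$$

By (1), $|P(a)|\le(1+C)E(\xi)^{1/2}$. Since $P(a)$ is an integer, $c=(1+C)^{-2}$ works. □

**Theorem 5.2.** *There is a computable sequence of rational leaders, of bounded dimension and degree, for which $\bar u=0$, $\bar y=0$ is always a global solution and the following hold.*

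1. *The set of indices for which the problem is partially calm at this solution is $\Sigma_2^0$-complete. In particular, neither this set nor its complement is r.e.*
2. *No computable function of the index gives a valid penalty parameter $\beta$ for all the partially calm problems.*

*Proof.* Given $i$, compute a polynomial $P$ such that $W_i$ is the set of first coordinates of its integer zeros. The numbers $N$ and $D$ can be taken independent of $i$. Let $\widetilde P(p,q)=p^DP(q/p)$, which is a polynomial in $(p,q)\in\mathbb R\times\mathbb R^N$.

Take as controls $\dot p$, $\dot q_j$ and $z_j^{(3)}$ for $1\le j\le N$, with zero initial data. Lemma 3.1 gives a rational system with

$$\sigma_e=p_e^{2D+12}+q_{1,e}^2\Big[p_e^{10}\widetilde P(p_e,q_e)^2+(p_e^2+|q_e|^2)^D\sum_{j=1}^NI(z_j;p_e,\pi q_{j,e})\Big].$$

Let $g=p-2$ and $f=-p_e^{2D+10}q_{1,e}^2$. Feasibility forces $p_e=0$ and hence $f=0$. So the zero control is a global solution.

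If $p_e\ne0$, put $\xi=q_e/p_e$. By Lemma 3.3,

$$f=-p_e^{2D+12}\xi_1^2,\qquad\sigma_e\ge\tfrac12p_e^{2D+12}\big(1+\xi_1^2E(\xi)\big).\tag{13}$$

Suppose that $W_i\subset[0,M]$. By Lemma 5.1, either $E(\xi)\ge c$ or $|\xi_1|\le M+1$. In both cases (13) gives $f+\beta\sigma_e\ge0$, with $\beta=2\max\{1/c,(M+1)^2\}$. This inequality also holds when $p_e=0$. Hence the problem is partially calm.

Conversely, let $a$ be an integer zero of $P$. Use constant controls to reach $p_e=\rho$ and $q_e=\rho a$, and choose the $z_j^{(3)}$ as in Lemma 3.3. All these controls tend uniformly to zero with $\rho$, and

$$\sigma_e=\rho^{2D+12},\qquad f=-a_1^2\rho^{2D+12}.$$

So every valid $\beta$ satisfies $\beta\ge a_1^2$ for all $a_1\in W_i$. The problem is therefore partially calm if and only if $W_i$ is finite. This proves the first assertion.

Given a Turing machine, one can compute an index $i$ such that $W_i$ consists of its halting time if it halts, and is empty otherwise. The corresponding problem is partially calm. A computable valid $\beta$ would bound the halting time by $\sqrt\beta$ and so decide the halting problem. □

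Consequently, no sufficient condition for partial calmness that can be verified by an algorithm is also necessary on this class.

To treat general gauges, we force a final state to equal a prescribed computable number.

**Lemma 5.3.** *Let $\theta^*\in(0,1)$ be computable. There are a rational linear system with controls in a unit cube and with a scalar state $\vartheta$, and a nonnegative polynomial $L_0$ with coefficients in $\mathbb Q[\pi]$, such that*

$$J_0=\int_0^1L_0(t,X(t),X_e)\,dt$$

*vanishes for some control, and $J_0=0$ implies $\vartheta_e=\theta^*$. The dimension and degree are bounded by absolute constants.*

*Proof.* The proof has three steps.

**Step 1: an inequality that determines $\theta^*$.** The set $\{(a,b)\in\mathbb Z^2:|a\theta^*-b|<1\}$ is r.e. Represent it as the projection of the integer zeros of a polynomial $P$, with $N$ and $D$ absolute constants. Take $c$ from Lemma 5.1 and an integer $M\ge2/c$, and put

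$$H(\theta,\xi)=9+M|\xi|^2E(\xi)-(\theta\xi_1-\xi_2)^2.$$

If $E(\xi)\ge c$, then $(\theta^*\xi_1-\xi_2)^2\le2|\xi|^2\le M|\xi|^2E(\xi)$. Otherwise Lemma 5.1 gives $|\theta^*\xi_1-\xi_2|\le2$. Hence $H(\theta^*,\cdot)\ge5$.

Conversely, suppose that $H(\theta,\cdot)\ge0$. Evaluation at the integer zeros of $P$ gives $|a\theta-\lfloor a\theta^*\rfloor|\le3$ for every integer $a$. Thus $\theta=\theta^*$.

**Step 2: a dense curve.** We claim that the curve

$$\xi_j(\tau)=\tau\sin(\tau^{2j}),\qquad1\le j\le N,\quad\tau\ge0,$$

is dense in $\mathbb R^N$. Fix $a\in\mathbb R^N$ and $\eta>0$. For large $T$ we construct intervals $[T,T+1]=A_0\supset A_1\supset\dots\supset A_N$ such that $|\xi_j-a_j|<\eta$ on $A_j$, and $A_j$ has length at least $c_jT^{-2j}$, with $c_j>0$ independent of $T$.

On $A_{j-1}$ the phase $\tau^{2j}$ increases by at least $c_{j-1}T\ge2\pi$. So $\xi_j$ takes every value in $[-T,T]$ there, including $a_j$. Since $|\xi_j'|=O(T^{2j})$ on $A_0$, a subinterval of the required length containing such a point serves as $A_j$. This proves the claim.

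**Step 3: compression of time.** Let $Z(\tau)$ list the sines and cosines of all $\tau^{2j}$ and $\pi\xi_j(\tau)$. Then $Z(0)$ is rational, $Z'(0)=0$, and

$$Z'=\mathcal A(\tau,Z),\qquad H(\theta,\xi(\tau))=\mathcal B(\theta,\tau,Z(\tau)),$$

where $\mathcal A$ and $\mathcal B$ are polynomials over $\mathbb Q[\pi]$. With $\tau=t/(1-t)$, put

$$\bar Y(t)=(1-t)^\kappa Z(\tau),\qquad\bar v(t)=(1-t)^\kappa H(\theta^*,\xi(\tau))^{1/2}.$$

Since $H(\theta^*,\cdot)\ge5$, the functions $Z$ and $H(\theta^*,\xi(\cdot))^{1/2}$ and their first two derivatives grow at most polynomially in $\tau$. Thus, for an integer $\kappa$ depending only on $N$ and $D$, the derivatives $\ddot{\bar Y}$ and $\dot{\bar v}$ are bounded on $[0,1)$ by some integer $R$.

Consider the linear system

$$\ddot Y=Ru_Y,\qquad\dot v=Ru_v,\qquad\dot\vartheta=u_\vartheta,$$

with the rational initial data $Y(0)=Z(0)$, $\dot Y(0)=-\kappa Z(0)$, $v(0)=3$ and $\vartheta(0)=0$. It has the admissible trajectory $(\bar Y,\bar v,\theta^*t)$. On $[0,1)$ this trajectory satisfies

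$$\dot Y=-\frac{\kappa Y}{1-t}+(1-t)^{\kappa-2}\mathcal A\Big(\tau,\frac Y{(1-t)^\kappa}\Big),\qquad v^2=(1-t)^{2\kappa}\mathcal B\Big(\vartheta_e,\tau,\frac Y{(1-t)^\kappa}\Big).\tag{14}$$

Multiply these equations by a power of $1-t$ to clear denominators, and let $L_0$ be the sum of the squared residuals. Then $J_0=0$ along this trajectory.

Conversely, if $J_0=0$, then (14) holds on $[0,1)$. Uniqueness for the first equation gives $Y=\bar Y$. The second gives $H(\vartheta_e,\xi(\tau))\ge0$ for all $\tau\ge0$. By Steps 2 and 1, $\vartheta_e=\theta^*$. □

Call a gauge $\psi$ *effective* if an algorithm produces, for each integer $j\ge1$, a rational $\delta>0$ with $\psi(\delta)<1/j$. Every computable gauge is effective. Examples include gauges that behave near $0$ like the reciprocal of an iterated logarithm of $1/s$, or of the inverse Ackermann function of $1/s$.

**Theorem 5.4.** *For every effective gauge $\psi$, there is a rational leader whose problem has a global solution at which $\psi$ is not exact. Its dimension and degree are bounded by absolute constants, its cost is independent of $y$, and its optimal value is $0$.*

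*Proof.* Put $m_1=1$. Given $m_j$, let $k=2^{m_j}$ and compute $\delta>0$ with $\psi(\delta)<k^{-13}$. Then choose $m_{j+1}>2m_j$ with $2^{m_j+1-m_{j+1}}\le\delta$. The number $\theta^*=\sum_j2^{-m_j}$ is computable, and it is irrational because its binary expansion is not eventually periodic. Since $\|k\theta^*\|\le\delta$ at each stage, $\theta^*$ belongs to the set $D_\psi$ of (11).

Run the linear systems of Lemma 5.3 and of (4) side by side, with independent controls. Lemma 3.1 gives a rational system with

$$\sigma_e=J_0+I(z_1;p_e,1)+I(z_2;p_e,\vartheta_e).$$

Take $f=-p_e^{12}$. Feasibility forces $J_0=0$, hence $\vartheta_e=\theta^*$, and hence $p_e=0$ by (7). Therefore a control with $J_0=0$, together with $u_0=u_1=u_2=0$ and $\bar y=0$, is a global solution.

Keep the first control fixed, and replace $(u_0,u_1,u_2)$ by the control (6) with $\theta=\theta^*$ and $\rho=1/(\pi k)$. Estimate (12) holds for infinitely many $k$, so $\psi$ is not exact. □

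The order of the quantifiers in Theorem 5.4 cannot be reversed.

**Proposition 5.5.** *For every rational leader with cost independent of $y$ and optimal value $0$, some effective gauge is exact at every global solution.*

*Proof.* The set $\mathcal R$ of final states is compact, since the trajectories are uniformly bounded and the velocity sets are compact and convex [14]. Euler's scheme with $j$ steps, with controls on a grid of mesh $1/j$, approximates $\mathcal R$ within Hausdorff distance $O(1/j)$ [6]. Hence the numbers

$$\lambda_k=\min_{x\in\mathcal R}\max\{|\sigma|,\ f(x)+1/k\}$$

are computable, uniformly in $k$. They are positive, because $\sigma=0$ implies $f\ge0$ on $\mathcal R$.

Compute rationals $0<\delta_k<\lambda_k$ that decrease strictly to $0$. Let $\psi(0)=0$ and $\psi(\delta_{k+1})=1/k$. Interpolate linearly, and put $\psi=1$ beyond $\delta_2$. This gauge is effective. If $\delta_{k+1}\le\sigma_e\le\delta_k$, then $f>-1/k\ge-\psi(\sigma_e)$. Thus (2) holds with $\beta=1$. □

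**Example 5.6.** Take $\theta=\sqrt[3]2$ in (4), and generate this constant with the two extra states of Lemma 3.1. The result is an explicit rational problem with 20 states and three controls, to which the proof of Theorem 4.1 applies unchanged. By Roth's theorem [4], $\mu(\sqrt[3]2)=2$, so every order $\gamma<1$ is exact. The problem is partially calm if and only if the continued fraction of $\sqrt[3]2$ has bounded partial quotients. Checking this one hypothesis of [7, Thm. 5.2] is thus equivalent to a classical question in number theory.

## 6. CONCLUSION

For polynomial followers with a continuous gap, the uniform parametric error bound is exactly the condition that guarantees partial calmness for all leaders at all nearby solutions. Its Hölder versions characterize the fractional penalties in the same way. When all of them fail, no gauge can be chosen from the follower alone, even for polynomial control-affine leaders. Rational coefficients do not restore a common computable gauge, a computable penalty parameter, or a decision procedure. These obstructions concern the penalization step, and they do not exclude maximum principles proved by other means. Our leaders use unobserved states, and we have not determined the least state dimension in which the obstructions occur.
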